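\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[sort]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{proposition}{\underline{Proposition}}[section]
\newtheorem{corollary}[proposition]{\underline{Corollary}}
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}
\title{Non-Coherent Over-the-Air Federated Learning:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (AirFL) can operate without instantaneous channel state information (CSI) if the server measures only the received energy. Wen \emph{et al.} showed that one such protocol, \emph{NCAirFL}, converges at rate $\mathcal O(1/\sqrt T)$ in $T$ rounds on smooth non-convex objectives. Their proof imports a memory bound and a recursive local-drift bound, and it restricts the learning rate in order to absorb the drift. This paper gives a self-contained proof that needs none of these steps. One induction bounds both the memories and the transmitted vectors. One orthogonality argument, in which the noise counts as an extra device, bounds the detection error. One three-vector identity then gives the descent. The resulting bound is at most one third of the original one and holds for every learning rate. It requires no separate assumption on gradient variance or data heterogeneity, and the fading need not be proper.
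\end{abstract}

\section{Introduction}

In federated learning (FL), devices train a common model by repeatedly sending local updates to a server \cite{mcmahan}. Over-the-air FL (AirFL) lets them transmit at the same time, so that the wireless channel adds up the updates \cite{zhu}. Adding amplitudes requires instantaneous channel state information (CSI). Adding energies does not, but an energy cannot carry a sign.

The \emph{non-coherent AirFL (NCAirFL)} protocol of Wen, Michelusi, Simeone, Yang, and Xing \cite{wen2026} resolves this difficulty with shared random signs. A device sends the entries of its update that agree with these signs and stores the others for later rounds. The main theorem of that work \cite[Proposition~4.1]{wen2026} bounds the average squared gradient norm explicitly, and implies the rate $\mathcal O(1/\sqrt T)$ after $T$ rounds.

Much of the effort in its proof goes into terms that involve the gradient norm itself. The drift of the local models is bounded in terms of that norm, and the descent is first obtained at a virtual model instead of the actual one. Both effects must then be corrected. In this paper, we bound all displacements by constants and extract the desired gradient norm through an exact identity, so that no correction is needed.

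\subsection{Related Works}

To our knowledge, the only earlier proofs for NCAirFL are the sketches in \cite{wen2026} and in its conference version \cite{wen2025}. Both follow the analysis of AirFL-Mem \cite{wen2024}. They use the memory bound of \cite{basu} and the local-drift bound of \cite[Lemma~2]{yang}, each of which rests on a recursion of its own.

Like those proofs, ours follows the model corrected by the memories. This perturbed-iterate method \cite{mania} was brought to error feedback in \cite{stich2018}. The closest argument to ours is that of \cite{karimireddy}, which treats non-convex objectives at any learning rate, but for one device without local steps or a channel. Local steps were added in \cite{basu}, and partial participation in \cite{li}. Our direct estimate of the local drift is the one used in \cite{stich2019,yu}. Bounding a memory by the triangle inequality is also known; see, e.g., \cite{bai} for first moments.

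On the communication side, unbiased energy detection was analyzed for decentralized learning in \cite{michelusi}, which also uses the root-mean-square norm adopted here. The work \cite{chen} computed the detection variance under proper fading and proved non-convex convergence for a different scheme, with two channel uses per entry, full participation, and no memory. Our orthogonality argument is the classical one for $U$-statistics \cite{hoeffding}.

\subsection{Contributions}

Each tool used below is elementary. The contribution is a short route through them to the full statement of \cite[Proposition~4.1]{wen2026}.
\begin{enumerate}
\item We bound the drift, the memory, and the transmitted vector in terms of one radius. This replaces both imported lemmas.
\item We treat the noise as an extra device. The detection error then splits into orthogonal terms for any zero-mean fading with a finite fourth moment.
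\item We obtain the descent from one identity, with no absorption step and hence no restriction on the learning rate. Every term of the original bound is reduced by a factor of at least three or removed.
\end{enumerate}
The device-scheduling results of \cite[Sec.~V]{wen2026} are separate from this theorem and are not considered.

\section{System Model}

This section and the next recall the setting of \cite{wen2026}, in the notation of that paper.

\subsection{Learning Protocol}

The devices $i\in[n]=\{1,\ldots,n\}$ seek to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, starting from a fixed model $\mv\theta^{(0)}$. In round $t\in\{0,\ldots,T-1\}$, device $i$ sets $\mv\theta_i^{(t,0)}=\mv\theta^{(t)}$ and computes
\begin{equation}\label{eq:local}
\mv\theta_i^{(t,q+1)}=\mv\theta_i^{(t,q)}-\eta\hat\nabla f_i(\mv\theta_i^{(t,q)}),\quad 0\le q<Q,
\end{equation}
where $\eta>0$ and each stochastic gradient $\hat\nabla f_i$ uses a fresh mini-batch. Its innovation is $\mv\Delta_i^{(t)}=\mv\theta_i^{(t,Q)}-\mv\theta^{(t)}$. These quantities are defined for all devices, but only an active set $\mathcal I^{(t)}$ of size $s=rn$ transmits. We write $\mathcal F_0$ for the $\sigma$-algebra generated by the schedule $\{\mathcal I^{(t)}\}_{t=0}^{T-1}$.

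\subsection{Communication Model}

An active device encodes its innovation as a nonnegative vector $\mv g_i^{(t)}$. On subcarrier $j\in[d]$ it sends $(\rho^{(t)}g_{i,j}^{(t)}/(\kappa_i\eta))^{1/2}$, where $\kappa_i$ is its large-scale channel gain and $\rho^{(t)}$ is a common power scaling. The server observes
\begin{equation}\label{eq:channel}
y_j^{(t)}=\sqrt{\rho^{(t)}/\eta}\sum_{i\in\mathcal I^{(t)}}h_{i,j}^{(t)}\sqrt{g_{i,j}^{(t)}}+n_j^{(t)}
\end{equation}
and forms the statistic
\begin{equation}\label{eq:detector}
r_j^{(t)}=\big(|y_j^{(t)}|^2-\sigma^2\big)/\rho^{(t)}.
\end{equation}
Here $\mv n^{(t)}\sim\mathcal{CN}(\mv 0,\sigma^2\mv I_d)$, and each entry $h$ of a fading vector $\mv h_i^{(t)}$ satisfies
\[
\E[h]=0,\quad \E[|h|^2]=1,\quad \E[(|h|^2-1)^2]=M_h<\infty.
\]
Entries of the same fading vector may be dependent.

As in \cite[Lemma~4.2]{wen2026}, which supplies the detection constant of the original theorem, $\rho^{(t)}$ is the largest scaling that keeps the mean power per subcarrier of each active device, given $\mathcal F_0$, within its budget $P_i$. That is,\footnote{If the maximum is zero, all active devices are silent almost surely. We then take the limit $\rho^{(t)}\to\infty$, in which $\mv r^{(t)}=\mv 0$ and detection is exact.}
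\begin{equation}\label{eq:power}
\frac1{\rho^{(t)}}=\max_{i\in\mathcal I^{(t)}}\frac{\E[\|\mv g_i^{(t)}\|_1\mid\mathcal F_0]}{d\eta\kappa_iP_i}.
\end{equation}
The worst signal-to-noise ratio is $\rho_{\min}=\min_{i\in[n]}\kappa_iP_i/\sigma^2$.

\section{Non-coherent AirFL (NCAirFL)}\label{sec:protocol}

In each round, all parties share a dither $\mv\phi^{(t)}\in\{\pm1\}^d$ whose independent entries equal $1$ with probability $p\in(0,1)$. Let $\lambda=\min(p,1-p)\le1/2$. Starting from the memory $\mv m_i^{(0)}=\mv 0$, device $i$ computes
\begin{align}
\mv z_i^{(t)}&=\mv m_i^{(t)}+\mv\Delta_i^{(t)},\nonumber\\
\mv g_i^{(t)}&=\max\big(\mv\phi^{(t)}\odot\mv z_i^{(t)},\mv 0\big),\label{eq:encode}\\
\mv m_i^{(t+1)}&=\begin{cases}
\mv z_i^{(t)}-\mv\phi^{(t)}\odot\mv g_i^{(t)},& i\in\mathcal I^{(t)},\\
\mv m_i^{(t)},& i\notin\mathcal I^{(t)},
\end{cases}\label{eq:memory}
\end{align}
where the product $\odot$ and the maximum act entry-wise. The server sets
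\begin{equation}\label{eq:global}
\mv\theta^{(t+1)}=\mv\theta^{(t)}+\frac\eta s\,\mv\phi^{(t)}\odot\mv r^{(t)}.
\end{equation}

All active sets, mini-batches, dithers, fading vectors, and noise vectors are drawn independently. The state $(\mv\theta^{(t)},\{\mv m_i^{(t)}\})$ depends only on the draws before round $t$. Indeed, if this holds at $t$, then \eqref{eq:power} involves no active set later than $\mathcal I^{(t)}$, so it also holds at $t+1$.

\section{Convergence Analysis}

In this section, we state two lemmas and the convergence bound, and then recover the theorem of \cite{wen2026}. For a random vector $\mv x$, define
\[
\rms{\mv x}=\big(\E[\|\mv x\|^2\mid\mathcal F_0]\big)^{1/2}.
\]
This is the $L^2$ norm with the schedule held fixed. It obeys the triangle inequality, and a deterministic bound on it also bounds $(\E\|\mv x\|^2)^{1/2}$. The following assumptions are all implied by those of \cite{wen2026}.

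\begin{assumption}[Smooth, lower-bounded objective]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f_*=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:grad}
For all $i$, $t$, and $q$, the mean of $\hat\nabla f_i(\mv\theta_i^{(t,q)})$ over its own mini-batch is $\nabla f_i(\mv\theta_i^{(t,q)})$, and $\rms{\hat\nabla f_i(\mv\theta_i^{(t,q)})}\le G$.
\end{assumption}

\begin{assumption}[Uniform participation]\label{as:uniform}
Every $\mathcal I^{(t)}$ is a uniformly random $s$-element subset of $[n]$.
\end{assumption}

The analysis uses only two lengths,
\begin{equation}\label{eq:DR}
D=\eta QG\quad\text{and}\quad R=2D/\lambda.
\end{equation}

\begin{lemma}[Common radius]\label{lem:radius}
Under Assumption~\ref{as:grad}, for all $i$, $t$, and $0\le q\le Q$,
\begin{gather*}
\rms{\mv\theta_i^{(t,q)}-\mv\theta^{(t)}}\le D,\\
\rms{\mv m_i^{(t)}}\le R-D,\qquad \rms{\mv g_i^{(t)}}\le R.
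\end{gather*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:radius}.
\end{IEEEproof}

The radius $R$ expresses a balance. Local training adds at most $D$ to the norm of the memory, while a transmission removes at least a fraction $\lambda/2$ of the total. The same radius controls the detection error
\begin{equation}\label{eq:error}
\mv\varepsilon^{(t)}=\eta\mv r^{(t)}-\sum_{i\in\mathcal I^{(t)}}\mv g_i^{(t)}.
\end{equation}

\begin{lemma}[Detection error]\label{lem:detection}
Under Assumption~\ref{as:grad}, $\mv\varepsilon^{(t)}$ has zero mean over the fading and noise of round $t$, and $\rms{\mv\varepsilon^{(t)}}^2\le VR^2$, where
\[
V=M_hs+2s(s-1)+\frac{4s}{\rho_{\min}}+\frac1{\rho_{\min}^2}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:detection}.
\end{IEEEproof}

One descent step turns these two lemmas into the main result.

\begin{proposition}[Convergence]\label{prop:main}
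Let Assumptions~\ref{as:smooth}--\ref{as:uniform} hold, and write $f_0=f(\mv\theta^{(0)})$. For every $\eta>0$ and $T\ge1$,
\begin{multline}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mv\theta^{(t)})\|^2
\le\underbrace{\frac{2(f_0-f_*)}{T\eta Q}}_{\text{Initialization}}
+\underbrace{\frac{4\eta LQG^2V}{\lambda^2s^2}}_{\text{Detection}}\\
+\underbrace{\eta LQG^2}_{\text{Gradient steps}}
+\underbrace{\frac{4\eta^2Q^2L^2G^2}{r^2\lambda^2}}_{\text{Memory and drift}}.
\end{multline}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

With $\eta=1/(LQ\sqrt T)$, the first three terms of \eqref{eq:main} are $\mathcal O(1/\sqrt T)$ and the last is $\mathcal O(1/T)$.

The original theorem further assumes proper fading, a gradient-variance bound $\sigma_l^2$, a heterogeneity bound $\sigma_g^2$, and $\eta\le1/(\sqrt{240}QL)$. It follows by comparing coefficients.

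\begin{corollary}[Theorem of Wen et al.]\label{cor:original}
Under the hypotheses of \cite[Proposition~4.1]{wen2026},
\begin{multline}\label{eq:original}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mv\theta^{(t)})\|^2
\le\frac{8(f_0-f_*)}{T\eta Q}+\frac{4\eta LG_e^2}{Qs^2}\\
+4\eta LQG^2+40\eta^2QL^2(\sigma_l^2+6Q\sigma_g^2)\\
+\frac{48\eta^2Q^2L^2(1-\lambda^2)G^2}{r^2\lambda^2},
\end{multline}
where $\tilde G^2=(8/\lambda^2-6)Q^2G^2$ and
\[
G_e^2=\tilde G^2\Big(M_hs+2s(s-1)+\frac{2s}{\rho_{\min}}+\frac1{\rho_{\min}^2}\Big).
\]
The inequality remains true with its right-hand side divided by three.
\end{corollary}
\begin{IEEEproof}
Since $\lambda\le1/2$, we have $G_e^2\ge\tilde G^2V/2\ge3Q^2G^2V/\lambda^2$ and $48(1-\lambda^2)\ge36$. Each term of \eqref{eq:main} is thus at most one third of its counterpart in \eqref{eq:original}, and the remaining term of \eqref{eq:original} is nonnegative.
\end{IEEEproof}

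\begin{table}[t]
\centering
\caption{Steps of the two proofs}\label{tab:steps}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
\textbf{Step}&\textbf{Proof in \cite{wen2026,wen2025}}&\textbf{This paper}\\
\hline
Local drift&Recursion imported from \cite{yang}&Triangle inequality\\
\hline
Memory and&Contraction lemma, bound of&One induction\\
signal size&\cite{basu}, separate signal estimate&\\
\hline
Detection&Four kinds of terms,&Two kinds of terms,\\
&proper fading&zero-mean fading\\
\hline
Descent&Young's inequality, change of&Identity \eqref{eq:identity}\\
&gradient, absorption for small $\eta$&\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab:steps} compares the two proofs. The recursive drift bound can be dropped because the direct estimate costs only $L^2D^2$, whereas the last term of \eqref{eq:original} is already at least $144L^2D^2$. That recursion is also the only source of $\sigma_l^2$, $\sigma_g^2$, and the learning-rate restriction in the original proof. Gradient noise and heterogeneity still affect \eqref{eq:main}, but only through $G$.
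\end{remark}

\section{Conclusion}

This paper derived the convergence theorem for NCAirFL from an induction, an orthogonal expansion, and a single descent step. The argument uses no lemma from the FL literature, and it gives a smaller bound under fewer hypotheses.

\appendix

\subsection{Proof of Lemma~\ref{lem:radius}}\label{app:radius}

The vector $\mv\theta_i^{(t,q)}-\mv\theta^{(t)}$ is a sum of at most $Q$ steps, each of rms norm at most $\eta G$. This proves the first bound, and in particular $\rms{\mv\Delta_i^{(t)}}\le D$.

Suppose that $\rms{\mv m_i^{(t)}}\le R-D$, as is true for $t=0$. Then $\rms{\mv z_i^{(t)}}\le R$. By \eqref{eq:encode}, $\phi_j^{(t)}g_{i,j}^{(t)}$ equals either $z_{i,j}^{(t)}$ or $0$, and it equals $z_{i,j}^{(t)}$ with probability at least $\lambda$ over the fresh dither. Hence $\rms{\mv g_i^{(t)}}\le R$ and
\begin{align*}
\rms{\mv z_i^{(t)}-\mv\phi^{(t)}\odot\mv g_i^{(t)}}&\le\sqrt{1-\lambda}\,R\\
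&\le(1-\lambda/2)R=R-D.
\end{align*}
In both cases of \eqref{eq:memory}, therefore, $\rms{\mv m_i^{(t+1)}}\le R-D$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:detection}}\label{app:detection}

Omit the index $t$. Regard the noise as a device $0$ with fading $\mv h_0=\mv n/\sigma$ and vector $\mv g_0=(\eta\sigma^2/\rho)\mv 1$. By \eqref{eq:power}, the inequality $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, and Lemma~\ref{lem:radius},
\begin{equation}\label{eq:g0}
\rms{\mv g_0}=\max_{i\in\mathcal I}\frac{\sigma^2\,\E[\|\mv g_i\|_1\mid\mathcal F_0]}{\sqrt d\,\kappa_iP_i}\le\frac R{\rho_{\min}}.
\end{equation}
With $k$ and $l$ ranging over $\mathcal I\cup\{0\}$, equations \eqref{eq:channel}, \eqref{eq:detector}, and \eqref{eq:error} give
\begin{align*}
\varepsilon_j&=\Big|\sum_kh_{k,j}\sqrt{g_{k,j}}\Big|^2-\sum_kg_{k,j}\\
&=\sum_k(|h_{k,j}|^2-1)g_{k,j}+\sum_{k<l}2\Re(h_{k,j}h_{l,j}^*)\sqrt{g_{k,j}g_{l,j}}.
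\end{align*}
Each summand in the last line averages to zero over any one fading coefficient that it contains, so $\varepsilon_j$ has zero mean. Of two distinct summands, one contains a coefficient that the other lacks, so they are orthogonal.

We may therefore add their second moments. Using $\E[(\Re(h_{k,j}h_{l,j}^*))^2]\le1$, summing over $j$, and applying the Cauchy--Schwarz inequality yields
\[
\rms{\mv\varepsilon}^2\le\sum_kM_k\rms{\mv g_k}^2+4\sum_{k<l}\rms{\mv g_k}\rms{\mv g_l},
\]
where $M_k=M_h$ for $k\in\mathcal I$, and $M_0=1$ because the noise is Gaussian. By Lemma~\ref{lem:radius} and \eqref{eq:g0}, the right-hand side is at most $VR^2$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Let $\tilde{\mv\theta}^{(t)}=\mv\theta^{(t)}+\frac1s\sum_{i=1}^n\mv m_i^{(t)}$. In \eqref{eq:memory} and \eqref{eq:global} the transmitted vectors cancel, leaving
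\begin{equation}\label{eq:step}
\tilde{\mv\theta}^{(t+1)}-\tilde{\mv\theta}^{(t)}=\frac1s\sum_{i\in\mathcal I^{(t)}}\mv\Delta_i^{(t)}+\frac1s\,\mv\phi^{(t)}\odot\mv\varepsilon^{(t)}.
\end{equation}
The two terms are orthogonal, since only the second depends on the fading and noise of round $t$, over which it has zero mean. By the two lemmas, the step \eqref{eq:step} thus has second moment at most $D^2+VR^2/s^2$. In particular, all expectations below are finite.

Consider the three gradients
\begin{gather*}
\mv a=\nabla f(\tilde{\mv\theta}^{(t)}),\qquad \mv c=\nabla f(\mv\theta^{(t)}),\\
\mv b=\frac1{nQ}\sum_{i=1}^n\sum_{q=0}^{Q-1}\nabla f_i(\mv\theta_i^{(t,q)}).
\end{gather*}
By Section~\ref{sec:protocol}, $\mathcal I^{(t)}$ is independent of $(\mv a,\{\mv\Delta_i^{(t)}\})$. Averaging over the channel, the active set, and the mini-batches, in this order, gives $\E\langle\mv a,\tilde{\mv\theta}^{(t+1)}-\tilde{\mv\theta}^{(t)}\rangle=-\eta Q\,\E\langle\mv a,\mv b\rangle$. With $F_t=\E f(\tilde{\mv\theta}^{(t)})$, the smoothness inequality $f(\mv x+\mv u)\le f(\mv x)+\langle\nabla f(\mv x),\mv u\rangle+\frac L2\|\mv u\|^2$ now yields
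\begin{equation}\label{eq:descent}
2\eta Q\,\E\langle\mv a,\mv b\rangle\le2(F_t-F_{t+1})+L\big(D^2+VR^2/s^2\big).
\end{equation}

Expanding the squares verifies the identity
\begin{equation}\label{eq:identity}
\|\mv c\|^2+\|\mv a+\mv b-\mv c\|^2=2\langle\mv a,\mv b\rangle+\|\mv a-\mv c\|^2+\|\mv b-\mv c\|^2.
\end{equation}
By Assumption~\ref{as:smooth} and Lemma~\ref{lem:radius}, $\rms{\mv a-\mv c}\le L(R-D)/r$ and $\rms{\mv b-\mv c}\le LD$. These two bounds sum to at most $LR/r$, so their squares sum to at most $L^2R^2/r^2$. Dropping $\|\mv a+\mv b-\mv c\|^2$ from \eqref{eq:identity} and using \eqref{eq:descent}, we obtain
\[
\E\|\mv c\|^2\le\frac{2(F_t-F_{t+1})}{\eta Q}+\frac{L}{\eta Q}\Big(D^2+\frac{VR^2}{s^2}\Big)+\frac{L^2R^2}{r^2}.
\]
Averaging over $t$, using $F_0=f_0$ and $F_T\ge f_*$, and substituting \eqref{eq:DR} gives \eqref{eq:main}.\hfill$\blacksquare$

\end{document}
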